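# Sharp bias bounds for correlation-based marginal analysis of longitudinal data with dropout missingness

Claude

*Autonomous unpublished manuscript*

**Summary.** Dropout is routine in longitudinal studies, and a well-chosen correlation structure is often expected to limit the bias when the dropout model is omitted or wrong. We determine the worst-case asymptotic bias. We assume $T$ visits with a free mean at each, finite variances, and monotone missing-at-random dropout under which every subject completes with probability at least $\omega\in(0,1)$. In standard deviation units, the worst-case bias of the final mean is constant in $T$ under working independence and of order $\log T$ under the true covariance. When an unstructured covariance is fitted by normal likelihood, as in the mixed model for repeated measures, it grows like $\kappa^{-T}$, where $\kappa<1$ is an explicit elliptic modulus depending only on $\omega$. This exponential growth persists for bounded outcomes. Selection by the Akaike or Bayesian information criterion inherits it whenever that fit is a candidate. In contrast, the bias is bounded uniformly in $T$ if all linear contrasts have uniformly bounded standardized moments of some order above two. We also give exact worst-case biases when inverse probability weights are misspecified by a bounded factor.

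**Key words:** Asymptotic bias; Correlation structure; Generalized estimating equations; Longitudinal data; Missing at random; Mixed model for repeated measures; Model selection.

## 1. Introduction

Most studies with repeated measurements lose some subjects before the last visit. Generalized estimating equations (GEE; Liang and Zeger, 1986) can then be biased, even if the data are missing at random (MAR). There are two standard remedies. Weighted GEE (WGEE; Robins, Rotnitzky and Zhao, 1995) models the dropout. The other remedy models the correlation, so that earlier outcomes stand in for missing ones. Its best-known form is the mixed model for repeated measures (MMRM) with an unstructured covariance, a widely recommended primary analysis for clinical trials (Mallinckrodt et al., 2008).

The choice of correlation structure has accordingly received much attention. Following Pan (2001) and Shen and Chen (2012), Chen et al. (2019) developed empirical likelihood criteria that select the mean and correlation structures of WGEE together. Chen et al. (2022) proved consistency for a general criterion of that type. Chen et al. (2019) observed that the benefit of a proper correlation structure under dropout is not well understood. They also examined a misspecified dropout model by simulation, and warned of difficulties with unstructured correlation when there are many visits. These observations lead to the question studied here: without a correct dropout model, how much protection does the correlation provide, and how does it change with the number of visits?

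The available answers concern particular distributions. GEE with the true covariance is consistent under MAR for normal outcomes (Liang and Zeger, 1986), and normal likelihood remains consistent for linearly related outcomes (Yuan and Bentler, 2010). Rotnitzky and Wypij (1994) showed how to compute the asymptotic bias for a given distribution. Lipsitz et al. (2000) found little bias in numerical studies of binary outcomes when a correct correlation model was fitted by Gaussian estimation. Maruo et al. (2026) give conditions under which MMRM is correctly centered at a global null hypothesis. In reinforcement learning, iterated regression is known to amplify errors geometrically (Wang, Foster and Kakade, 2021). There the distribution may shift afresh at every step, whereas here the total shift over all visits is bounded. We know of no earlier sharp, distribution-free bound for MMRM as a function of the number of visits.

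In this paper, we obtain such a bound for models with a free mean at each visit. We assume finite variances and a positive lower bound on each subject's completion probability. The worst-case bias of the final mean is constant, logarithmic or exponential in the number of visits, according as the correlation is ignored, known, or estimated without structure. Our main result identifies the exponential rate exactly. A second result shows that a uniform moment condition of any order above two removes the growth.

Section 2 defines the estimators and states the results. Section 3 evaluates the bounds, and Section 4 discusses their scope. All proofs are in the Supporting Information that follows.

## 2. Methodology

### 2.1 Notation

Let $Y=(Y_1,\dots,Y_T)'$, $T\ge2$, have mean $\mu$ and a finite, nonsingular covariance $\Sigma$. Let $R_j$ indicate that $Y_j$ is observed, with $1=R_1\ge\dots\ge R_T$. Under MAR, $\omega_j=\Pr(R_j=1\mid Y)$ depends only on $Y_1,\dots,Y_{j-1}$. For $0<\omega<1$, let $\mathcal P(T,\omega)$ be the class of all such laws with $\omega_T\ge\omega$ almost surely. Write $\delta=1-\omega$.

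We observe $n$ independent subjects, for example one arm of a trial, and let $n\to\infty$. For an estimator of $\mu$ with probability limit $\mu^*$, define
$$
B=\sup_{\mathcal P(T,\omega)}\frac{|\mu_T^*-\mu_T|}{\operatorname{sd}(Y_T)},\qquad 
\Delta=\{(\mu^*-\mu)'\Sigma^{-1}(\mu^*-\mu)\}^{1/2}.
$$
Thus $B$ is the worst-case standardized bias at the last visit. For a given law, $\Delta$ is the largest standardized bias of a linear contrast.

### 2.2 Estimators

Unweighted GEE minimizes the sum over subjects of $(Y^o-\mu^o)'(V^o)^{-1}(Y^o-\mu^o)$. Here $V$ is a working covariance, and $o$ denotes restriction to the observed visits. We compare three choices.

- **IND** takes $V$ diagonal. It returns the available-case means.
- **TRUE** takes $V=\Sigma$. This is the ideal outcome of correlation selection.
- **UN** estimates $\mu$ and an unstructured $V$ by normal maximum likelihood. This is MMRM.

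By Anderson (1957), UN regresses $Y_j$ on $1,Y_1,\dots,Y_{j-1}$ among subjects with $R_j=1$. It takes $\hat\mu_j$ to be the fitted value at $\hat\mu_1,\dots,\hat\mu_{j-1}$. It therefore coincides with sequential imputation by linear regression (see Paik, 1997).

### 2.3 Worst-case bias

#### 2.3.1 Independence and the true correlation

We begin with two benchmarks. The first is a form of the Kantorovich inequality. The logarithm in the second is that of the Rademacher–Menshov theorem and of triangular truncation (Kwapień and Pełczyński, 1970).

**Theorem 1.** *For $T\ge2$ and $0<\omega<1$:*

1. $B^{\rm IND}=(1-\omega)/(2\sqrt\omega)$.
2. $B^{\rm TRUE}=\dfrac{1-\omega}{\sqrt\omega}\left\{\dfrac{\log T}{\pi}+O(1)\right\}$, *where the $O(1)$ term is bounded by an absolute constant.*

#### 2.3.2 Estimated and selected correlation

Define
$$
q=\frac{1-\sqrt{1-\omega}}{1+\sqrt{1-\omega}},\qquad 
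\kappa=\left\{\frac{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}{\sum_{j\in\mathbb Z}q^{j^2}}\right\}^{2}. \tag{1}
$$
The number $\kappa\in(0,1)$ is the Jacobi elliptic modulus with nome $q$.

**Theorem 2.** *For $T\ge2$ and $0<\omega<1$, the estimator UN has the following properties.*

1. *Its worst-case bias satisfies*
$$
\kappa^{-(T-1)}\ \le\ \{1+(B^{\rm UN})^2\}^{1/2}\ \le\ 2\sqrt\omega\,\kappa^{-T}\ \le\ (1+\omega)\,\kappa^{-(T-1)}. \tag{2}
$$
2. *For every prescribed $\mu$ and positive definite $\Sigma$, the supremum of $\Delta$ over laws in $\mathcal P(T,\omega)$ with these moments equals $B^{\rm UN}$.*
3. *If $T\ge3$, the supremum of $|\mu_T^*|$ over laws in $\mathcal P(T,\omega)$ with all outcomes in $[-1,1]$ lies between $\kappa^{-(T-2)}/2$ and $2\sqrt\omega\,\kappa^{-T}$.*

The two ends of (2) differ by a factor below two for every $T$ and $\omega$. Standard expansions of the modulus give $\kappa\sim2\sqrt\omega$ as $\omega\to0$, and
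$$
\log(1/\kappa)\sim 8\exp\left\{-\frac{\pi^2}{2\sqrt{1-\omega}}\right\}\quad\text{as }\omega\to1 .
$$
Hence the growth rate is always positive, although near $\omega=1$ it is smaller than every power of $1-\omega$.

**Remark 1.** The upper bound in (2) does not use MAR. It also holds for iterated regression on any nested linear spaces containing the constants, which allows covariates and nonlinear terms. The lower bound still holds if each regression includes all monomials in the past outcomes up to any fixed degree.

Likelihood-based selection does not avoid the problem.

**Corollary 1.** *Consider a finite list of mean and covariance models that includes UN. Select one by maximizing the observed-data normal log-likelihood minus a penalty of order $o(n)$, as AIC and BIC do. Under every law in $\mathcal P(T,\omega)$, the selected estimator of $\mu$ has the same probability limit as UN. Theorem 2 therefore applies to it.*

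For example, suppose the outcomes have unit variances and an exchangeable correlation $\rho\in[0,1)$. By Theorem 2(2), the selected fit can still have an exponentially large $\Delta$, even when the exchangeable structure is on the list. Some visit mean then has bias at least $\Delta\{(1-\rho)/T\}^{1/2}$.

#### 2.3.3 Outcomes with more than two moments

Write $\|v\|_r=(E|v|^r)^{1/r}$, and let $\varepsilon=\Pr(R_T=0)$ be the overall dropout rate.

**Theorem 3.** *Let $r>2$. Suppose a law in $\mathcal P(T,\omega)$ satisfies $\|v\|_r\le L\|v\|_2$ for every affine function $v$ of $Y$. Then UN satisfies*
$$
\Delta\le C\,\varepsilon^{1-1/r},
$$
*where $C$ depends only on $r$, $L$ and $\omega$. If $L$ is sufficiently large in terms of $r$, the exponent of $\varepsilon$ cannot be increased.*

No linearity of the conditional means is needed, and the bound does not involve $T$. The condition concerns all contrasts, including regression residuals. By Theorem 2(3), a bounded range for each outcome is not enough.

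#### 2.3.4 Weighting with a misspecified dropout model

Let $\tilde\omega_j>0$ be fixed working probabilities that depend on the observed history, with $\tilde\omega_1=1$. Give visit $j$ the weight $R_j/\tilde\omega_j$. With a free mean at each visit, the WGEE used by Chen et al. (2019) returns weighted available-case means for every working correlation.

Alternatively, the weights can be used in each regression of UN. This *weighted UN* estimator is doubly robust: it is consistent if either the weights or the linear regressions are correct (see Rotnitzky, Robins and Babino, 2017). Kang and Schafer (2007) showed numerically that such estimators can do poorly when both models fail. The next result quantifies this over many visits.

**Theorem 4.** *Fix $\Gamma>1$. In the definition of $B$, take the supremum over all MAR laws with finite nonsingular covariance, and all working probabilities, such that each $\omega_j/\tilde\omega_j$ lies in some interval $[c_j,\Gamma c_j]$ with $c_j>0$. No common lower bound on $\omega_T$ is imposed. Then:*

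1. *For WGEE, $B=(\Gamma-1)/(2\sqrt\Gamma)$.*
2. *For weighted UN, $1+B^2=\{(1+\Gamma)^2/(4\Gamma)\}^{T-1}$.*

## 3. Numerical Values

Table 1 evaluates the formulas. Lower limits come from (2). Upper limits are the smaller of (2) and the bound from Theorem 4(2) with unit weights and $\Gamma=1/\omega$.

**Table 1.** Worst-case bias of the final mean, in standard deviations. Intervals are rounded outward.

| $\omega$ | $1/\kappa$ | $B^{\rm IND}$ | $B^{\rm UN}$, $T=5$ | $B^{\rm UN}$, $T=10$ |
|---|---|---|---|---|
| 0.8 | 1.0003 | 0.11 | 0.04–0.23 | 0.07–0.35 |
| 0.5 | 1.0301 | 0.35 | 0.51–0.78 | 0.83–1.38 |
| 0.2 | 1.3002 | 0.89 | 2.6–3.1 | 10.5–12.4 |
| 0.1 | 1.7048 | 1.42 | 8.3–9.1 | 121–132 |

At ordinary study lengths the amplification is mild if every subject is likely to complete, and it can be severe otherwise. Note that $\omega$ is the smallest individual completion probability. One small high-risk group can make it low.

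## 4. Discussion

Modeling the correlation removes dropout bias when the conditional means are linear. Without linearity, estimating the correlation can amplify the bias, and Theorem 2 gives the exact worst-case rate. Theorem 3 shows that growth with $T$ requires some linear contrast with heavy tails relative to its own standard deviation. This helps to reconcile the lower bounds with favorable simulation evidence. Theorem 4 gives a reason to report WGEE beside MMRM, since its sensitivity to a given error in the weights does not grow with $T$.

Several limitations remain. We determine $\{1+(B^{\rm UN})^2\}^{1/2}$ only within a factor $1+\omega$, and the constant in Theorem 3 is not optimized. The extremal laws contain small strata, so large samples may be needed before their asymptotic bias appears. We have not found the worst-case rates for fitted exchangeable, autoregressive or stationary structures, or for mean models that share parameters across visits.

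## Supporting Information

### Appendix A. Reduction to an extremal problem

Let $S_j=\operatorname{span}(1,Y_1,\dots,Y_j)\subset L^2$. Write $\Sigma=HH'$ with $H$ lower triangular, and put $\eta=H^{-1}(Y-\mu)$. Define a linear functional $\ell$ on $S_T$ by $\ell(1)=1$ and $\ell(Y_j)=\mu_j^*$. Since $1,\eta_1,\dots,\eta_T$ are orthonormal,
$$
\|\ell\|^2=1+\Delta^2 .
$$

For TRUE, the objective separates in the coordinates $\eta_j$, so $\ell(\eta_j)=E(\omega_j\eta_j)/E\omega_j$. For UN, let $e_j\in Y_j+S_{j-1}$ be the limiting regression residual. Then
$$
E(\omega_je_jv)=0\quad(v\in S_{j-1}),\qquad \ell(e_j)=0 .
$$

An invertible lower triangular affine change of $Y$ preserves the spaces $S_j$, the MAR property and both functionals. Such a change can produce any prescribed $(\mu,\Sigma)$. It can also replace $Y_T$ by any $a'Y$ with $a_T\ne0$, and these contrasts are dense. Hence $B=\sup\Delta$ for TRUE and UN, and the supremum is the same for every prescribed $(\mu,\Sigma)$. This proves Theorem 2(2).

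An *$m$-step system* consists of real functions $x_0\ne0,x_1,\dots,x_m$ in $L^2$ of a measure space, together with weight functions $\omega\le w_k\le1$, such that
$$
\int w_kx_kx_j=0\qquad(0\le j<k\le m). \tag{A1}
$$
Put $Z=x_0+\dots+x_m$, and call $\|x_0\|/\|Z\|$ the *gain*. The system is *monotone* if $w_1\ge\dots\ge w_m$. Let $M_m$ be the supremum of the gain over monotone systems.

Let $v=x_0+\dots+x_{k-1}$. By (A1),
$$
|\langle x_k,v\rangle|=\left|\int\Big(1-\frac{2w_k}{1+\omega}\Big)x_kv\right|\le\frac{1-\omega}{1+\omega}\|x_k\|\,\|v\| .
$$
It follows that $\|v+x_k\|\ge2\sqrt\omega\,\|v\|/(1+\omega)$. Thus every system, monotone or not, has $Z\neq0$ and
$$
\text{gain}\le\{(1+\omega)/(2\sqrt\omega)\}^m. \tag{A2}
$$

**Lemma 1.** $1+(B^{\rm UN})^2=M_{T-1}^2$.

*Proof.* Take $v=c_0+\sum_jc_je_j$ with $c_0\neq0$. Set $x_0=c_0+c_1e_1$, $x_k=c_{k+1}e_{k+1}$ and $w_k=\omega_{k+1}$. This is a monotone system with sum $v$. Since $Ee_1=0$,
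$$
|\ell(v)|=|c_0|\le\|x_0\|\le M_{T-1}\|v\|.
$$

Conversely, take a monotone system with $m=T-1$. The integrals of finitely many integrable functions can be reproduced by a finitely supported positive measure (Bayer and Teichmann, 2006). After absorbing the masses into the $x_k$, we may assume that the space is $\{1,\dots,N\}$ with counting measure.

We make two perturbations, each changing the gain arbitrarily little. First, append one new coordinate for each $x_k$, with all weights equal to one, at which only $x_k$ is nonzero. This preserves (A1) and makes the vectors linearly independent. Second, perturb $x_0$ so that it has no zero entry. Restore (A1) by successively replacing each $x_k$ by its $w_k$-weighted residual on the preceding vectors. These residuals vary continuously because the Gram matrices are nonsingular. Finally, scale so that $\|x_0\|=1$. Call the resulting system *regular*.

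Draw a state $s$ with probability $x_0(s)^2$. With an independent fair sign, put
$$
Y_1=\pm s,\qquad Y_{k+1}=x_k(s)/x_0(s),\qquad \omega_{k+1}=w_k(|Y_1|).
$$
This law belongs to $\mathcal P(T,\omega)$. By (A1) and the symmetry of the sign, $e_j=Y_j$ for all $j$. The variable $v=1+Y_2+\dots+Y_T$ has $\ell(v)=1$ and $\|v\|=\|Z\|$. Hence $\|\ell\|$ is at least the gain. ∎

### Appendix B. Proof of Theorem 1

**Part 1.** By Cauchy–Schwarz, the standardized bias is at most $\operatorname{sd}(\omega_T)/E\omega_T$. Since $E\omega_T^2\le(1+\omega)E\omega_T-\omega$, this is at most $\delta/(2\sqrt\omega)$. Equality holds when $Y_T=\omega_T\in\{\omega,1\}$ and $\Pr(\omega_T=1)=\omega/(1+\omega)$. To realize this, let $Y_1$ be symmetric, let $|Y_1|$ determine $\omega_T$, and let the intermediate outcomes be independent noise.

**Part 2.** Let $U$ be uniform on $(0,1)$ and independent of $Y$. Let $\tau$ be the largest $j$ with $\omega+\delta U\le\omega_j$. Put
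$$
\alpha_j=\Pr(\tau\ge j),\quad p_j=E\omega_j=\omega+\delta\alpha_j,\quad \beta_j=\alpha_j/p_j,\quad f_j=\delta(1\{\tau\ge j\}-\alpha_j)/p_j .
$$
Then $\ell(\eta_j)=E(f_j\eta_j)$ and $f_1=0$. For $j\le k$,
$$
E(f_jf_k)=\frac{\delta^2\alpha_k(1-\alpha_j)}{p_jp_k}=\frac{\delta^2}{\omega}\beta_k(1-\beta_j).
$$
So the $f_j$ have the same Gram matrix as the variables $\delta\omega^{-1/2}(1\{U\le\beta_j\}-\beta_j)$.

Let $\|\cdot\|_*$ denote the trace norm of the operator with the listed columns. It depends only on their Gram matrix. With indices running over $2,\dots,T$,
$$
\Delta=\max_{|a|=1}\sum_ja_jE(f_j\eta_j)\le\frac{\delta}{\sqrt\omega}\max_{|a|=1}\big\|\big(a_j[1\{U\le\beta_j\}-\beta_j]\big)_j\big\|_* . \tag{B1}
$$

Equality is attainable for any $1>\beta_2>\dots>\beta_T>0$. Give $\tau$ the corresponding law, and set $Y_1=\pm\tau$ and $\omega_j=\omega+\delta1\{|Y_1|\ge j\}$. The mean-zero functions of $\tau$ form a space of dimension $T-1$. Take $Y_2,\dots,Y_T$ to be its orthonormal basis given by the polar decomposition of $(a_jf_j)_j$, for a maximizing $a$.

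Without the centering, the trace norm in (B1) equals $\|\operatorname{diag}(a)J\operatorname{diag}(b)\|_*$. Here $J$ is the upper triangular matrix of ones, and $b_j^2=\beta_j-\beta_{j+1}$ with $\beta_{T+1}=0$. By duality, its supremum over $a$ and $b$ is $\gamma_{T-1}$, where $\gamma_m$ is the norm of triangular truncation on $m\times m$ matrices under the operator norm.

Centering is an orthogonal projection, so it cannot increase the trace norm. It subtracts a rank-one operator of norm at most one. Therefore
$$
\gamma_{T-1}-1\le\sqrt\omega\,B^{\rm TRUE}/\delta\le\gamma_{T-1}.
$$
The result follows from $\gamma_m=\pi^{-1}\log m+O(1)$ (Angelos, Cowen and Narayan, 1992). ∎

### Appendix C. Proofs of Theorem 2, Remark 1 and Corollary 1

We split sequences into past and future parts on the unit circle, a device from prediction theory (Helson and Szegő, 1960).

**Step 1: an ellipse.** The set
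$$
\mathcal E=\{u\in\mathbb C:\ 2\sqrt\omega\,|u|-2\omega\operatorname{Re}u<\delta\}
$$
is the interior of an ellipse with foci $0$ and $1$ and eccentricity $\sqrt\omega$. Let $\varphi$ map the unit disk conformally onto $\mathcal E$, with $\varphi(0)=0$ and $\varphi'(0)>0$. It has real Taylor coefficients $\varphi_j$, increases on $(-1,1)$, and extends continuously to the circle. There it satisfies
$$
2\sqrt\omega\,|\varphi|-2\omega\operatorname{Re}\varphi=\delta. \tag{C1}
$$

Schwarz's map sends an ellipse with semi-axes $a>b$ onto the disk. It sends the foci to $\pm\sqrt k$, where $k$ is the modulus with nome $\{(a-b)/(a+b)\}^2$ (Nehari, 1952, Chapter VI). Here $b/a=\sqrt\delta$, so that nome is $q^2$. A disk automorphism taking $-\sqrt k$ to $0$ takes $\sqrt k$ to $2\sqrt k/(1+k)$. By Landen's transformation, this is the modulus with nome $q$. Thus
$$
\varphi(\kappa)=1. \tag{C2}
$$

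**Step 2: $M_m\ge\kappa^{-m}$.** Write $\varphi(\zeta)=\zeta\psi(\zeta)^2$, where $\psi$ is bounded and analytic with real coefficients. This is possible because $\varphi(\zeta)/\zeta$ has no zeros. Identify sequences in $\ell^2(\mathbb Z)$ with their Fourier series on $|\zeta|=1$. Put
$$
a=\omega^{1/4}\psi,\qquad b=\omega^{-1/4}\zeta\psi,\qquad g_k=\zeta^k(a-\bar b).
$$
Let $w_k(s)=1$ for $s\ge k$ and $w_k(s)=\omega$ for $s<k$. These weights decrease in $k$.

The coefficients of $a$ have nonnegative indices, and those of $\bar b$ have negative indices. So the sequence $w_kg_k$ has Fourier series $\zeta^k(a-\omega\bar b)$. By (C1),
$$
(a-\bar b)(\bar a-\omega b)=2\sqrt\omega\,|\varphi|-\bar\varphi-\omega\varphi=\delta(1-\bar\varphi).
$$
Parseval's identity gives
$$
\langle g_j,w_kg_k\rangle=
\begin{cases}0,&j<k,\\ \delta,&j=k,\\ -\delta\varphi_{j-k},&j>k.\end{cases}
$$

Set $x_k=\kappa^kg_k$ for $k\ge1$, and
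$$
x_0=-\sum_{j\ge1}\kappa^jg_j=-\frac{\kappa\zeta g_0}{1-\kappa\zeta}\ne0 .
$$
For $k\ge1$, (C2) gives $\langle x_0,w_kg_k\rangle=-\delta\kappa^k\{1-\varphi(\kappa)\}=0$. Hence (A1) holds. Finally, $x_0+\dots+x_m=\kappa^m\zeta^mx_0$, so the gain is exactly $\kappa^{-m}$.

**Step 3: $\limsup_m M_m^{1/m}\le1/\kappa$.** Take any monotone system and set $w_0=1$. Enlarge the space by a uniform coordinate $U\in(0,1)$. Replace $w_k$ by $1$ if $\omega+\delta U\le w_k$, and by $\omega$ otherwise. This preserves (A1) and the gain. At each point there is now an index $l\in\{0,\dots,m\}$ such that $w_k=1$ for $k\le l$ and $w_k=\omega$ for $k>l$.

Fix $0<t<\kappa$ and let $y_k=t^{-k}x_k$. At each point, define polynomials
$$
P(\zeta)=\sum_{k\le l}y_k\zeta^{l-k},\qquad Q(\zeta)=\sum_{k>l}y_k\zeta^{k-l}.
$$
Integrating over the measure space, put
$$
\Phi(\zeta)=-\int P(\zeta)Q(\zeta),\qquad G(\zeta)=\sum_{j,k=0}^m\zeta^{j-k}\int w_ky_ky_j .
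$$
The function $\Phi$ is a real polynomial with $\Phi(0)=0$. By (A1), $G$ has no negative powers, so it is also a polynomial. Its constant term is $c=\sum_k\int w_ky_k^2\ge\|x_0\|^2$.

On the unit circle, $G=\int(P+\omega\bar Q)(\bar P+Q)$. Therefore
$$
G+\delta\Phi=\int(|P|^2+\omega|Q|^2)-2\omega\operatorname{Re}\Phi .
$$
A polynomial that is real on the circle is constant, so $G+\delta\Phi\equiv c$. Also $\int(|P|^2+\omega|Q|^2)\ge2\sqrt\omega\,|\Phi|$. Hence
$$
2\sqrt\omega\,|\Phi|-2\omega\operatorname{Re}\Phi\le c\qquad(|\zeta|=1).
$$

The left side is subharmonic and vanishes at the origin. By the maximum principle, $\delta\Phi/c$ maps the open disk into $\mathcal E$. Apply Schwarz's lemma to $\varphi^{-1}\circ(\delta\Phi/c)$. Since $\Phi(t)$ is real, it gives $\delta\Phi(t)/c\le\varphi(t)<1$. Using Cauchy–Schwarz,
$$
c\{1-\varphi(t)\}\le G(t)=\sum_{k=0}^mt^{-k}\int w_ky_kZ\le\frac{t^{-m}\sqrt c\,\|Z\|}{\sqrt{1-t^2}} .
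$$
Thus
$$
M_m\le\frac{t^{-m}}{\{1-\varphi(t)\}\sqrt{1-t^2}}.
$$
Take $m$th roots, let $m\to\infty$, and then let $t\uparrow\kappa$.

**Step 4: a bound for each $m$.** We claim that
$$
M_{m+m'+1}\ge M_mM_{m'}/(2\sqrt\omega). \tag{C3}
$$
Take monotone systems $(x_k,w_k)$ and $(x_k',w_k')$ with $m$ and $m'$ steps, and with sums $Z$ and $Z'$. Multiply $x_1,\dots,x_m$ by constants chosen to minimize $\|Z\|$. This preserves (A1) and does not reduce the gain. Now $Z\perp x_1,\dots,x_m$, so $\langle Z,x_0\rangle=\|Z\|^2$. Scale the second system so that $\|x_0'\|=2\sqrt\omega\,\|Z\|$.

On the disjoint union of the two spaces, define a new system:

| Index | Function | Weight |
|---|---|---|
| $0$ | $x_0\oplus x_0'/2$ | |
| $k$, for $1\le k\le m$ | $x_k\oplus0$ | $w_k\oplus1$ |
| $m+1$ | $(-Z)\oplus x_0'/2$ | $\omega\oplus1$ |
| $m+1+k$, for $1\le k\le m'$ | $0\oplus x_k'$ | $\omega\oplus w_k'$ |

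The weights are monotone. At index $m+1$, the weighted inner product with the function of index $0$ is $-\omega\|Z\|^2+\|x_0'\|^2/4=0$. With those of indices $1,\dots,m$, it is $-\omega\langle Z,x_k\rangle=0$. All other relations in (A1) are inherited.

The new sum is $0\oplus Z'$, and the first function has norm at least $\|x_0\|$. The gain is therefore at least
$$
\frac{\|x_0\|}{\|Z'\|}=\frac{1}{2\sqrt\omega}\cdot\frac{\|x_0\|}{\|Z\|}\cdot\frac{\|x_0'\|}{\|Z'\|},
$$
which proves (C3).

So $A_T=M_{T-1}/(2\sqrt\omega)$ satisfies $A_T^{\,j}\le A_{jT}$ for every $j\ge1$. Letting $j\to\infty$ and using Step 3 gives $A_T\le\kappa^{-T}$. Step 2 and (A2) with $m=1$ give $2\sqrt\omega/\kappa\le1+\omega$. Together with Lemma 1 and Step 2, this proves (2).

**Step 5: bounded outcomes.** If $|Y_T|\le1$, then $|\mu_T^*|\le\|\ell\|\le2\sqrt\omega\,\kappa^{-T}$.

For the lower bound, take a regular monotone system with $m=T-2$, and put $z=Z/\|Z\|$. Draw $s$ with probability $p(s)=\{x_0(s)^2+z(s)^2\}/2$. Then draw a sign $\sigma$ with $E(\sigma\mid s)=x_0(s)/\sqrt{2p(s)}$. For a vector $x$, let $\tilde x=\sigma x(s)/\sqrt{p(s)}$. For every weight $w$ and all vectors $x,y$,
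$$
E(w\tilde x\tilde y)=\sum_swxy,\qquad E(w\tilde x)=2^{-1/2}\sum_swxx_0 .
$$

Let $Y_1=\pm s$ with a further independent fair sign. Let $Y_{k+2}=\tilde x_k$ for $0\le k<m$, and let $Y_T=\tilde z/\sqrt2\in[-1,1]$. Put $\omega_2=1$ and $\omega_{k+2}=w_k(|Y_1|)$ for $k\ge1$. The covariance is nonsingular, because the $x_k$ are linearly independent and $\sigma$ takes both values wherever $z(s)\ne0$.

For $k\ge1$, the variable $\tilde x_k$ is a multiple of $e_{k+2}$, so $\ell(\tilde x_k)=0$. Everyone attends visit 2, so $\ell(\tilde x_0)=E\tilde x_0=2^{-1/2}$. Hence $\mu_T^*=1/(2\|Z\|)$, which can be made arbitrarily close to $M_{T-2}/2\ge\kappa^{-(T-2)}/2$. The earlier outcomes take finitely many values and can be rescaled into $[-1,1]$ without changing $\mu_T^*$. This completes the proof of Theorem 2. ∎

**Proof of Remark 1.** For general nested spaces, iterated regression starts from $Z_T=v$. It lets $Z_{j-1}$ be the $\omega_j$-weighted projection of $Z_j$ on $S_{j-1}$, and returns $\ell(v)=EZ_1$. The functions $x_0=Z_1$ and $x_k=Z_{k+1}-Z_k$ satisfy (A1) with $w_k=\omega_{k+1}$, whether or not MAR holds. Thus $\|\ell\|\le M_{T-1}$. Since $\ell(1)=1$, the upper bound follows.

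For the lower bound, take a finitely supported law whose standardized bias at the last visit is close to $B^{\rm UN}$. With probability $h^{-3}$, replace $Y$ by $h$ times a standard normal vector, with no dropout. The value of $Y_1$ identifies the replacement almost surely, so MAR is preserved.

As $h\to\infty$, all weighted moments of degree at most two converge to their original values. Divide each monomial of degree $d\ge2$ by $h^{d-3/2}$. The weighted Gram matrices of these monomials have nonsingular limits, and their inner products with affine functions tend to zero. Each regression therefore becomes block diagonal in the limit, and the standardized bias converges to that of the linear fit. ∎

**Proof of Corollary 1.** The normal likelihood factors into the $T$ sequential regressions. Let $n_j$ be the size of the $j$th regression and ${\rm RSS}_j$ its residual sum of squares. Let $\theta_j$ and $\hat\theta_j$ be its coefficients under the selected fit and under UN.

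Twice the log-likelihood deficit of the selected fit relative to UN is at least
$$
\sum_jn_j\log\{{\rm RSS}_j(\theta_j)/{\rm RSS}_j(\hat\theta_j)\}.
$$
The deficit is $o(n)$ because UN is a candidate. Each term is nonnegative, so each ratio tends to one in probability. The design Gram matrices divided by $n$ have nonsingular limits. Hence $\theta_j-\hat\theta_j\to0$ in probability, and the two mean estimates have the same limit. ∎

### Appendix D. Proof of Theorem 3

We use the following inequality of Móricz (1976). Suppose $a_j\ge0$, $\gamma>1$, and $E|V_l-V_k|^r\le(\sum_{k\le j<l}a_j)^\gamma$ for all $k<l$. Then
$$
E\max_{k\le j\le l}|V_j-V_k|^r\le c_{r,\gamma}\Big(\sum_{k\le j<l}a_j\Big)^\gamma .
$$
Our use of it follows the idea of Christ and Kiselev (2001). Below, $c_r$ denotes constants depending only on $r$. Put $r'=r/(r-1)$ and $K=\sum_jR_j$.

Let $u_j\in S_{j-1}$ satisfy $\ell(v)=E(R_ju_jv)$ for all $v\in S_{j-1}$. In particular, $u_1=1$. Both sides vanish at $v=e_j$, so the identity extends to $S_j$. Comparing consecutive indices gives, for $j<T$,
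$$
E\{R_{j+1}(u_{j+1}-u_j)v\}=E(1\{K=j\}u_jv)\qquad(v\in S_j). \tag{D1}
$$

For $f\in S_T$ and $1\le j<T$, define $F_jf\in S_j$ by $E\{R_{j+1}(F_jf)v\}=E(fv)$ for all $v\in S_j$. Set $F_0=0$. The operators $F_j$ are self-adjoint, and for $j\ge1$,
$$
E(fF_jf)=\max_{v\in S_j}\{2E(fv)-E(R_{j+1}v^2)\}.
$$
Hence $0=F_0\le F_1\le\dots\le F_{T-1}\le\omega^{-1}I$. For $k<l$ it follows that
$$
\|(F_l-F_k)f\|_r^2\le L^2\omega^{-1}E\{f(F_l-F_k)f\}.
$$
The right side is additive over intervals. Móricz's inequality with $\gamma=r/2$ gives
$$
\big\|\max_j|F_jf|\big\|_r\le c_rL\omega^{-1}\|f\|_2 .
$$

Taking $v=F_jf$ in (D1) yields $E\{f(u_{j+1}-u_j)\}=E(1\{K=j\}u_jF_jf)$. Sum over $k\le j<l$, apply Hölder's inequality, and maximize over $\|f\|_2=1$. With the moment assumption, this gives
$$
\|u_l-u_k\|_r\le c_rL^2\omega^{-1}\|u_K1\{k\le K<l\}\|_{r'} .
$$
The $r'$th power of the last norm is additive over intervals. A second use of Móricz's inequality, with $\gamma=r/r'>1$, gives
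$$
\big\|\max_{k\le j\le l}|u_j-u_k|\big\|_r\le D\,\|u_K1\{k\le K<l\}\|_{r'},\qquad D=c_rL^2/\omega .
$$

Let $d_l=\|\max_{j\le l}|u_j-1|\|_r$, so that $d_1=0$. Write $u_K=1+(u_K-1)$ and separate the event $K=k$. Hölder's inequality gives, for $k<l\le T$,
$$
d_l\le d_k+D\big\{\varepsilon^{1-1/r}+d_k+\Pr(k<K<l)^{1-2/r}d_l\big\}.
$$
Put $p=(2D)^{-r/(r-2)}$. Whenever $\Pr(k<K<l)\le p$, we obtain
$$
d_l\le2(1+D)d_k+2D\varepsilon^{1-1/r}. \tag{D2}
$$

Starting at $k=1$, repeatedly move to the largest $l\le T$ with $\Pr(k<K<l)\le p$. Every move except possibly the last has $\Pr(k<K\le l)>p$, and these events are disjoint. So we reach $T$ in at most $1+1/p$ moves. Iterating (D2) gives $d_T\le C(r,L,\omega)\,\varepsilon^{1-1/r}$.

For $v\in S_T$,
$$
|\ell(v)-Ev|=\big|E\{R_T(u_T-1)v\}-E\{(1-R_T)v\}\big|\le(d_T+L\varepsilon^{1-1/r})\|v\|_2 .
$$
This proves the bound on $\Delta$.

For sharpness, take $T=2$ and let $Y_1$ be uniform on $[-1,1]$. Let $Y_2$ equal $h^{-1/r}1\{|Y_1|\le h\}$ plus independent standard normal noise. Let $\omega_2=\omega$ on $\{|Y_1|\le h\}$, and $\omega_2=1$ elsewhere. The two outcomes are uncorrelated and have bounded standardized $r$th moments, so the moment condition holds with $L$ depending only on $r$. The regression slope vanishes by symmetry. As $h\to0$, the absolute standardized bias is asymptotic to $\delta h^{1-1/r}$, while $\varepsilon=\delta h$. ∎

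### Appendix E. Proof of Theorem 4

The probability limits are those of IND and UN with $\omega_j$ replaced by $\omega_j/\tilde\omega_j$. Multiplying this ratio by a constant at any visit changes nothing. We may therefore take it to lie in $[\omega,1]$, where now $\omega=1/\Gamma$. Part 1 follows from the proof of Theorem 1(1), with equality for unit working weights.

The upper bound in part 2 follows from (A2) and the first half of the proof of Lemma 1, neither of which needs monotone weights.

For equality, take independent $w_k\in\{\omega,1\}$ with $\Pr(w_k=1)=\omega/(1+\omega)$. Then $Ew_k=2\omega/(1+\omega)$ and $Ew_k^2=\omega$. Put
$$
x_0=z_0=1,\qquad z_k=\frac{2w_k}{1+\omega}z_{k-1},\qquad x_k=z_k-z_{k-1}.
$$
We have $E(w_kx_k\mid w_1,\dots,w_{k-1})=0$, so (A1) holds. Also $Ez_m^2=\{4\omega/(1+\omega)^2\}^m$, so the gain attains (A2).

Realize this system as in Lemma 1, now with $\tilde\omega_{k+1}=\Gamma^{-k}$ and $\omega_{k+1}=\Gamma^{-k}w_k(|Y_1|)$. Both sequences are nonincreasing, so they define valid dropout mechanisms. The identity $B=\sup\Delta$ holds as in Appendix A, which completes the proof. ∎
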